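\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\col}{Col}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\vect}{vec}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pj}{\mathbb P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\epsilon}

\title{\textbf{Row and Column Orders of Integration\\ for Matrix Time Series}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
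\maketitle

\begin{abstract}
We study $d_1\times d_2$ time series in which different combinations of rows and columns have different, unknown, integer orders of integration. For all but finitely many relative weights on rows and columns, such a process has a unique minimal system of row orders and column orders. We show that a ridge-penalized flip-flop iteration, applied to low-frequency contrasts of the data, recovers this system without being given ranks, lags or starting values. In fixed dimension this holds for all linear processes with independent sub-Gaussian innovations and a known upper bound on the order. In growing dimension, for well-conditioned block patterns of orders, a sample size $T$ of the order of the aspect ratio $\rho=\max(d_1/d_2,d_2/d_1)$ determines the row and column orders exactly. Spaces whose orders differ by $g$ are then separated with error $(\rho/T)^g$, which is the minimax rate. The same holds, with $g=1$, for well-conditioned I(1) cointegrated matrix autoregressions in which $r_1/d_1+r_2/d_2$ exceeds one by a fixed margin. For square arrays in these classes, the required sample size does not grow with the dimension. The method does not cover I(1) autoregressions with $r_1/d_1+r_2/d_2\le1$.
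\end{abstract}

\section{Introduction}

A vector time series has a natural hierarchy of long-run relations. The linear combinations that are integrated of order at most $i$ form a subspace, these subspaces are nested, and their dimensions are the cointegration ranks. The analysis of \citet{EG87}, \citet{SW93} and \citet{J95} starts from this hierarchy. For a matrix time series $X_t$, the combinations that respect the layout of the data are the bilinear ones, $u'X_tv$. The stationary ones do not form a subspace, and the order of a row combination $u$ depends on the column combination $v$ that it is paired with. It is therefore not clear what the ranks and orders of a matrix process are until a parametric model has been chosen.

Recently, \citet{LX24} introduced the cointegrated matrix autoregression (CMAR),
\begin{equation}\label{cmar}
\Delta X_t=A_1X_{t-1}A_2'+\sum_i B_{i1}\Delta X_{t-i}B_{i2}'+D+E_t,\qquad A_j=\alpha_j\beta_j',\quad \rank A_j=r_j,
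\end{equation}
in which $\beta_1'X_t\beta_2$ is stationary. They obtained the limit distributions of two estimators for I(1) data, with known ranks and fixed dimensions. They left open the determination of the ranks, processes with hybrid orders of integration, and the high-dimensional case. \citet{HRW25} selected the ranks by information criteria. \citet{LC26} proposed a different I(1) model, in which $\beta_1'X_t$ and $X_t\beta_2$ are both stationary, and determined its ranks starting from Johansen's test for $\vect X_t$, which requires $T>d_1d_2$. \citet{CGGT25} studied matrix factor models with common stochastic trends. For vectors, \citet{ZRY19} separated components of different orders by a model-free eigenanalysis, with the dimension growing more slowly than $T$.

In this paper we treat hybrid orders, unknown ranks and high dimensions together, without assuming an autoregression. We assign an order to every row combination and every column combination, so that the order of $u'X_tv$ is at most the sum of the two, and we minimize a weighted total of the assigned orders. For all but finitely many weight ratios the minimizer is unique. Suitable weights give the classical hierarchy, the spaces of \citet{LC26}, and the spaces of \eqref{cmar} when $r_1/d_1+r_2/d_2>1$.

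Our main result, Theorem~\ref{main}, says that a Kronecker covariance fitted to $m$ low-frequency contrasts of the data reveals this structure, although the true covariance need not be a Kronecker product. Let $P_i$ project onto the row directions of order $i$, and let $n\asymp T/m$. For sub-Gaussian linear processes, with high probability, the row factor of the fit satisfies
\[
C^{-1}\sum_i n^{2i}P_i\ \preceq\ \hat\Sigma_1\ \preceq\ C\sum_i n^{2i}P_i ,
\]
and likewise for columns. The eigenvalues thus give the orders and ranks, and the eigenvectors are super-consistent. The constant $C$ depends on conditioning parameters that are finite whenever the minimizer is unique. We bound them independently of the dimensions for well-conditioned block patterns of orders, and for well-conditioned CMAR models with $r_1/d_1+r_2/d_2\ge1+\gamma$. In these classes a $d\times d$ array can be analyzed from a number of observations that does not depend on $d$, and the rates are minimax optimal. The CMAR result concerns arrays with many long-run relations, and excludes cases such as $r_1=r_2=1$.

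Several ideas come from other fields. The minimization that defines the orders is a weighted version of the subspace analogues of the K\H{o}nig--Egerv\'ary theorem in \citet{FR04}, \citet{HH21}, \citet{H19} and \citet{HIOS23}, and Theorem~\ref{unique} adapts their lattice and exchange arguments. The flip-flop iteration is that of \citet{D99}. \citet{W12} showed the geodesic convexity of such problems and of penalized versions, \citet{AKRS21} related the iteration to the operator scaling of \citet{G04}, and \citet{FORW21} analyzed it for samples with an exact Kronecker covariance. \citet{FSG22} and \citet{HS24} used scaling algorithms to find zero blocks of matrices that are known exactly. Our fixed-point equations have the form studied by \citet{HRS07}. Low-frequency projections were used for cointegration by \citet{B97} and \citet{MW13}. To our knowledge, the use of this structure to define orders of integration is new, as is the two-sided bound for noisy data with several scales.

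The paper proceeds as follows. Section~\ref{sec:model} defines the orders, Section~\ref{sec:est} gives the estimator, and Section~\ref{sec:asy} states its properties. Appendix~\ref{app:add} records a computational obstacle to finding relations of smaller rank, and Appendix~\ref{app:proofs} contains the proofs.

\medskip\noindent\textbf{Notations.} A prime denotes transposition. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\preceq$ for the positive semidefinite order. The orthogonal projection onto $\cU$ is $\Pj_{\cU}$. The symbols $c,C,C_0$ denote positive constants that depend only on the parameters $p,K,\gamma$ introduced below, and never on $d_1,d_2,q,T$. The relation $M\asymp N$ means $cN\preceq M\preceq CN$. The operator $\Delta^{-1}$ is cumulative summation from time $1$.

\section{Matrix Processes with Hybrid Orders}\label{sec:model}

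\subsection{Integrated Matrix Processes}

Let $p\ge1$ be a known upper bound on the orders.

\begin{assumption}\label{proc}
The $d_1\times d_2$ observations are
\begin{equation}\label{rep}
X_t=D_t+\sum_{l=1}^p \mathcal C_l(\Delta^{-l}\eps_t)+Y_t,\qquad t=1,\dots,T .
\end{equation}
The entries of the innovations $\eps_t\in\R^q$, $t\in\mathbb Z$, are independent, with mean zero, variance one and sub-Gaussian norm at most $K$. The maps $\mathcal C_l:\R^q\to\R^{d_1\times d_2}$ are linear. The term $D_t$ is a polynomial in $t$ of degree at most $p$, with possibly random coefficients. Finally, $\vect Y_t=\sum_{j\ge0}F_j\eps_{t-j}$, where $\sum_j\|F_j\|<\infty$ and $\sup_\omega\|\sum_jF_je^{\mathrm ij\omega}\|^2\le K$.
\end{assumption}

Consider an autoregression for $\vect X_t$ with a constant term, whose errors are a linear transformation of $\eps_t$ and whose characteristic roots equal one or lie outside the unit circle. Expanding the inverse of its characteristic polynomial at $z=1$ gives \eqref{rep}, when the stable part starts from its stationary law. This includes \eqref{cmar}, whether or not the I(1) condition holds.

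For $u\in\R^{d_1}$ and $v\in\R^{d_2}$, let $\ord(u,v)$ be the largest $l$ for which the linear form $e\mapsto u'\mathcal C_l(e)v$ is nonzero, and let it be $0$ if there is none. This is the order of integration of $u'X_tv$, with order $0$ meaning stationarity around a polynomial. We set $\mathcal C_l=0$ for $l>p$.

\subsection{Row and Column Orders}

Fix weights $a_1\ge d_2$ and $a_2\ge d_1$. Only their ratio matters in this section.

\begin{definition}
A \emph{cover} is a pair of chains $\cU_0\subseteq\cU_1\subseteq\cdots\subseteq\R^{d_1}$ and $\cV_0\subseteq\cV_1\subseteq\cdots\subseteq\R^{d_2}$, each eventually equal to the whole space, such that
\[
\ord(u,v)\le i+j\qquad\text{for all }u\in\cU_i,\ v\in\cV_j .
\]
Its cost is $a_1\sum_{i\ge0}\codim\cU_i+a_2\sum_{j\ge0}\codim\cV_j$. If exactly one cover has the least cost, it is called the \emph{canonical cover}.
\end{definition}

Spaces with negative index are $\{0\}$. The \emph{row order} of $u$ is the least $i\ge0$ with $u\in\cU_i$, and column orders are defined in the same way. Put
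\[
P_i=\Pj_{\cU_i}-\Pj_{\cU_{i-1}},\qquad Q_j=\Pj_{\cV_j}-\Pj_{\cV_{j-1}} .
\]
When $(a_1,a_2)=(d_2,d_1)$, the cost is $d_1d_2$ times the sum of the average row order and the average column order. The definition does not depend on the bases of $\R^{d_1}$ and $\R^{d_2}$. If $d_2=1$ and $a_2/a_1$ is large, the canonical $\cU_i$ is the usual space of combinations of order at most $i$. If $p=1$, the canonical cover maximizes $a_1\dim\cU_0+a_2\dim\cV_0$ over the pairs of spaces on which $X_t$ has order $0$.

\subsection{Identifiability}

Given a cover, define the leading parts of the trends by
\[
\Gamma_l(e)=\sum_{i+j=l}P_i\,\mathcal C_l(e)\,Q_j,\qquad \cG=\operatorname{span}\{\Gamma_l(e):1\le l\le p,\ e\in\R^q\}.
\]
For a subspace $\cW$, let $\cG\cW$ be the span of all $Gw$ with $G\in\cG$ and $w\in\cW$. Define $\cG'\cW$ in the same way from the transposes.

\begin{theorem}\label{unique}
Let $X_t$ satisfy Assumption~\ref{proc}.
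\begin{enumerate}
\item[(a)] The canonical cover exists for all but finitely many values of $a_1/a_2$, and the exceptional values are rational. It has $\cU_p=\R^{d_1}$ and $\cV_p=\R^{d_2}$.
\item[(b)] A cover is canonical if and only if
\begin{equation}\label{hall}
\begin{aligned}
a_1\dim\cG\cW&>a_2\dim\cW&&\text{for all subspaces }\{0\}\ne\cW\subseteq\cV_0^\perp,\\
a_2\dim\cG'\cW&>a_1\dim\cW&&\text{for all subspaces }\{0\}\ne\cW\subseteq\cU_0^\perp .
\end{aligned}
\end{equation}
\end{enumerate}
\end{theorem}

To illustrate, let $P$ and $Q$ project onto $\col\beta_1$ and $\col\beta_2$, with $0<r_i<d_i$. They split $X_t$ into four blocks, the first being $PX_tQ$. Three tables of orders for these blocks are
\[
\text{(i)}\ \begin{pmatrix}0&1\\1&1\end{pmatrix},\qquad
\text{(ii)}\ \begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad
\text{(iii)}\ \begin{pmatrix}0&1\\1&2\end{pmatrix}.
\]
In each model below the errors have nonsingular covariance, and the claims follow from \eqref{hall}.

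Table (i) is the I(1) model \eqref{cmar}. With weights $(d_2,d_1)$, the pair $(\col\beta_1,\col\beta_2)$ is canonical exactly when $r_1/d_1+r_2/d_2>1$.

Table (ii) is the model of \citet{LC26}. The canonical pair $(\cU_0,\cV_0)$ is $(\col\beta_1,\R^{d_2})$ if $a_1(d_1-r_1)<a_2(d_2-r_2)$, and $(\R^{d_1},\col\beta_2)$ under the reverse inequality. Two choices of weights give both spaces.

Table (iii) is a hybrid case. It describes, for instance, I(2) prices whose contrasts across goods or across countries are I(1) and whose double contrasts are stationary. It arises in \eqref{cmar} from $A_1=-P$, $A_2=Q$, $B_{11}=I-P$ and $B_{12}=I-Q$. With weights $(d_2,d_1)$, the canonical cover gives order $0$ to $\col\beta_1$ and $\col\beta_2$ and order $1$ to all other directions, whatever the ranks.

As (i) shows, the sum $i+j$ is an upper bound on the order of a block, and need not be attained in every block.

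\section{Estimation}\label{sec:est}

\subsection{Low-Frequency Contrasts}

Choose an integer $m$ and let $n=\lfloor T/(m(p+2))\rfloor$. Let $\bar X_1,\bar X_2,\dots$ be the averages of $X_t$ over consecutive periods of length $n$. Define
\[
Z_k=\kappa\sqrt n\sum_{j=0}^{p+1}(-1)^j\binom{p+1}{j}\bar X_{k(p+2)-j},\qquad k=1,\dots,m,\qquad \kappa=\binom{2p+2}{p+1}^{-1/2}.
\]
These contrasts remove $D_t$ and multiply a trend of order $l$ by $n^l$.

\begin{lemma}\label{filter}
Under Assumption~\ref{proc},
\begin{equation}\label{Z}
Z_k=\sum_{l=1}^pn^l\,\mathcal C_l(\eta_{kl})+N_k .
\end{equation}
The vectors $\eta_k=(\eta_{k1}',\dots,\eta_{kp}')'$ are linear functions of disjoint sets of innovations, with covariance $H_n\otimes I_q$. The matrix $H_n$ depends only on $n$ and $p$, is positive definite, and has a positive definite limit as $n\to\infty$. The linear map from the innovations to $(N_1,\dots,N_m)$ has squared norm at most $K$.
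\end{lemma}

\subsection{Penalized Kronecker Fit}

We minimize, over positive definite $\Sigma_1$ and $\Sigma_2$,
\begin{equation}\label{obj}
\sum_{i=1}^2a_i\left(\log|\Sigma_i|+\tr\Sigma_i^{-1}\right)+\frac1m\sum_{k=1}^m\tr\left(\Sigma_1^{-1}Z_k\Sigma_2^{-1}Z_k'\right).
\end{equation}
Starting from $\Sigma_1=I$, one sweep of the algorithm consists of the updates
\begin{equation}\label{flip}
\Sigma_2\leftarrow I+\frac1{ma_2}\sum_kZ_k'\Sigma_1^{-1}Z_k,\qquad
\Sigma_1\leftarrow I+\frac1{ma_1}\sum_kZ_k\Sigma_2^{-1}Z_k' .
\end{equation}

\begin{lemma}\label{alg}
For any data, \eqref{obj} has a unique minimizer, and the iteration \eqref{flip} converges to it.
\end{lemma}

Let $\hat\Sigma_1,\hat\Sigma_2$ be the output. An eigenvector with eigenvalue $\lambda$ receives as its order the integer nearest to $\log\lambda/(2\log n)$. Let $\hat P_i$ and $\hat Q_i$ project onto the eigenvectors of order $i$ of $\hat\Sigma_1$ and $\hat\Sigma_2$. Let $\hat\cU_i$ and $\hat\cV_i$ be the ranges of $\sum_{j\le i}\hat P_j$ and $\sum_{j\le i}\hat Q_j$.

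\section{Asymptotics}\label{sec:asy}

We first give a finite-sample theorem for general processes, and then bound its constants in two classes of growing dimension. Throughout,
\[
\rho=\max(a_1/a_2,\,a_2/a_1).
\]
For weights comparable to $(d_2,d_1)$, this is comparable to the aspect ratio of the array.

\subsection{Asymptotics for general processes}

\begin{assumption}\label{size}
One of the following holds.
\begin{enumerate}
\item[(a)] $\|\mathcal C_l(e)\|_F^2\le K\|e\|^2$ for all $l$ and $e$.
\item[(b)] The innovations are Gaussian, and $\|\E\,\mathcal C_l(\eps_1)\mathcal C_l(\eps_1)'\|\le Ka_1$ and $\|\E\,\mathcal C_l(\eps_1)'\mathcal C_l(\eps_1)\|\le Ka_2$ for all $l$.
\end{enumerate}
\end{assumption}

Part (b) allows pervasive common trends, provided that their loading matrices are not too close to having low rank.

The next definition measures how well conditioned a cover is. Let $G=\sum_l\Gamma_l(\eta_{1l})$, and let the columns of $\beta_{2\perp}$ be an orthonormal basis of $\cV_0^\perp$.

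\begin{definition}\label{regdef}
Let $K\ge1$ and $0<\gamma<1$. A cover is \emph{$(K,\gamma)$-regular} if, for every $n$, there are symmetric matrices $R$ and $S$ with $I\preceq R\preceq KI$ and $S\succeq K^{-1}I$ such that
\begin{equation}\label{reg}
\E\,\beta_{2\perp}'G'R^{-1}G\beta_{2\perp}\succeq a_2S,\qquad
\E\,G\beta_{2\perp}S^{-1}\beta_{2\perp}'G'\preceq(1-\gamma)a_1R ,
\end{equation}
and if the same holds with rows and columns exchanged. When $\cV_0=\R^{d_2}$, condition \eqref{reg} is void and we take $R=I$.
\end{definition}

For a given process, regularity is no restriction.

\begin{theorem}\label{equiv}
Under Assumption~\ref{proc}, a cover is canonical if and only if it is $(K,\gamma)$-regular for some $K$ and $\gamma$.
\end{theorem}

\begin{theorem}\label{main}
Suppose that Assumptions~\ref{proc} and \ref{size} hold, and that the canonical cover exists and is $(K,\gamma)$-regular. There are constants $C_0,C,c$, depending only on $p,K,\gamma$, with the following property. Let $m\ge C_0\rho$ and $n\ge C_0$. Let $(\hat\Sigma_1,\hat\Sigma_2)$ be the minimizer of \eqref{obj}, or the result of at least $C_0\log n$ sweeps. Then
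\begin{equation}\label{sandwich}
C^{-1}\sum_in^{2i}P_i\preceq\hat\Sigma_1\preceq C\sum_in^{2i}P_i,\qquad
C^{-1}\sum_jn^{2j}Q_j\preceq\hat\Sigma_2\preceq C\sum_jn^{2j}Q_j ,
\end{equation}
except on an event of probability at most $\exp\{-cm\min(a_1,a_2)\}$ under Assumption~\ref{size}(a), or at most $(d_1+d_2)\exp(-cm/\rho)$ under Assumption~\ref{size}(b). Whenever \eqref{sandwich} holds, $\dim\hat\cU_i=\dim\cU_i$ and $\dim\hat\cV_i=\dim\cV_i$ for all $i$, and for all $i,j$,
\begin{equation}\label{rates}
\|\hat P_iP_j\|+\|\hat Q_iQ_j\|\le\frac{C}{n^{|i-j|}},\qquad
\|\Pj_{\hat\cU_i}-\Pj_{\cU_i}\|+\|\Pj_{\hat\cV_i}-\Pj_{\cV_i}\|\le\frac Cn .
\end{equation}
\end{theorem}

For given $p,K,\gamma$, the required sample size is of order $\rho$ in case (a) and $\rho\log(d_1+d_2)$ in case (b). With so few observations, the covariance of $\vect Z_k$ cannot be estimated. The proof does not need it, because each update in \eqref{flip} reverses the order $\preceq$. The iterates can therefore be trapped by a few nonrandom matrices, and concentration is needed only at those matrices.

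Theorems~\ref{unique}--\ref{main} immediately give the following result, in which no conditioning is assumed.

\begin{corollary}\label{fixed}
Fix any process satisfying Assumption~\ref{proc}, and any weights whose ratio is not exceptional, for example an irrational one. Let $m\to\infty$ and $T/m\to\infty$. Then the minimizer of \eqref{obj} gives all the dimensions $\dim\cU_i$ and $\dim\cV_i$ with probability tending to one, and $\|\hat P_iP_j\|+\|\hat Q_iQ_j\|=O_p\{(m/T)^{|i-j|}\}$.
\end{corollary}

\subsection{Asymptotics in growing dimensions}

The first class extends the tables of Section~\ref{sec:model} to any pattern of orders. Neither the blocks nor the table is known to the estimator.

\begin{assumption}\label{block}
The weights satisfy $d_2\le a_1\le Kd_2$ and $d_1\le a_2\le Kd_1$. There are decompositions $I_{d_1}=\sum_g\Pi_{1g}$ and $I_{d_2}=\sum_h\Pi_{2h}$ into orthogonal projections, of ranks $d_{1g}\ge d_1/K$ and $d_{2h}\ge d_2/K$, and integers $0\le o_{gh}\le p$, such that:
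\begin{enumerate}
\item[(a)] $\Pi_{1g}\,\mathcal C_l(e)\,\Pi_{2h}=0$ for all $e$ whenever $l>o_{gh}$.
\item[(b)] For each $l\ge1$, $\Var\langle M,\mathcal C_l(\eps_1)\rangle\ge\|M\|_F^2/K$ for every $M$ supported on the blocks with $o_{gh}=l$.
\item[(c)] Consider minimizing $b_1\sum_gd_{1g}x_g+b_2\sum_hd_{2h}y_h$ over nonnegative integers with $x_g+y_h\ge o_{gh}$. One assignment $(x,y)$ solves this problem both for $(b_1,b_2)=((1-\gamma)a_1,a_2)$ and for $(b_1,b_2)=(a_1,(1-\gamma)a_2)$.
\end{enumerate}
\end{assumption}

Part (c) keeps the weights away from the exceptional ratios. No covariance is assumed to be separable.

\begin{theorem}\label{blockthm}
Under Assumptions~\ref{proc}, \ref{size}(a) and \ref{block}, the canonical cover has $P_i=\sum_{x_g=i}\Pi_{1g}$ and $Q_j=\sum_{y_h=j}\Pi_{2h}$. There are constants $C_0,C$, depending only on $p,K,\gamma$, such that the following holds for the estimator of Theorem~\ref{main} with $m=\lceil C_0\rho\rceil$. If $T\ge C\rho$, then with probability at least $1-e^{-(d_1+d_2)}$ all the dimensions $\dim\cU_i$ and $\dim\cV_i$ are estimated correctly, and
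\[
\|\hat P_iP_j\|+\|\hat Q_iQ_j\|\le C(\rho/T)^{|i-j|}\qquad\text{for all }i,j .
\]
\end{theorem}

The second class contains the I(1) model \eqref{cmar}, in which the long-run covariance $\Omega=\Var\{\vect\mathcal C_1(\eps_1)\}$ has kernel $\col(\beta_2\otimes\beta_1)$. We use only this property, so the adjustment coefficients, short-run dynamics and error covariance need no Kronecker structure. The numbers $d_i-r_i$ may be arbitrarily small. We also allow the absence of cointegration, which we write as $r_1=0$ and $r_2=d_2$.

\begin{theorem}\label{cmarthm}
Let Assumption~\ref{proc} hold with $p=1$. Suppose that $\ker\Omega=\col(\beta_2\otimes\beta_1)$ and that the nonzero eigenvalues of $\Omega$ lie in $[1/K,K]$. Suppose, for some $0<\gamma<1$, that either
\[
r_1/d_1+r_2/d_2\ge1+\gamma
\]
or there is no cointegration. Take $a_1=d_2$ and $a_2=(1+\gamma/2)d_1$. There are constants $C_0,C$, depending only on $K,\gamma$, such that the following holds for the estimator of Theorem~\ref{main} with $m=\lceil C_0\rho\rceil$. If $T\ge C\rho$, then with probability at least $1-e^{-(d_1+d_2)}$,
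\[
\rank\hat P_0=r_1,\qquad\rank\hat Q_0=r_2,\qquad
\|\hat P_0-\Pj_{\col\beta_1}\|+\|\hat Q_0-\Pj_{\col\beta_2}\|\le C\rho/T .
\]
If instead $r_1,r_2\ge1$ and $r_1/d_1+r_2/d_2\le1$, then no choice of weights gives a canonical cover with $(\cU_0,\cV_0)=(\col\beta_1,\col\beta_2)$.
\end{theorem}

\subsection{Optimality of the rates}

\begin{theorem}\label{lower}
Let $g\ge1$, $1\le r_1<d_1$ and $1\le r_2\le d_2$. For orthogonal projections $P,Q$ of ranks $r_1,r_2$, consider
\begin{equation}\label{lb}
X_t=PE_tQ+\Delta^{-g}(E_t-PE_tQ),
\end{equation}
where the $E_t$ have independent standard normal entries. There is $c_g>0$, depending only on $g$, such that every estimator $\hat P$ based on $X_1,\dots,X_T$ satisfies
\[
\sup_{P,Q}\ \Pr\left[\|\hat P-P\|\ge c_g\min\left\{1,\Big(\frac{d_1-r_1}{r_2T}\Big)^g\right\}\right]\ge\frac14 .
\]
\end{theorem}

By transposing, we may suppose that $d_1\ge d_2$. Let $d_1\ge2$, $r_1=\lceil d_1/2\rceil$ and $r_2=d_2$. With weights $(d_2,d_1)$, the process \eqref{lb} satisfies the conditions of Theorem~\ref{blockthm} for $K\ge3$, $\gamma\le1/2$ and $p\ge g$, and its row orders are $0$ and $g$. For $g=1$ it is a CMAR process that satisfies the conditions of Theorem~\ref{cmarthm}. Hence the rate $(\rho/T)^g$ is minimax for the longer side of the array over these classes, and accurate estimation requires $T$ of order at least $\rho$.

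\section{Conclusions}

For generic weights, an integrated matrix process has well-defined row and column orders, and one penalized Kronecker fit estimates the orders, their multiplicities and their spaces. In the well-conditioned classes of Section~\ref{sec:asy}, the difficulty of this task is governed by the aspect ratio of the array rather than by its size.

Several questions remain. We give error bounds but no limit distributions, and we have not optimized the constants or studied the estimator numerically. The optimal choice of $m$ involves $C_0$. Taking $m=\lceil\rho\log T\rceil$ avoids this for large $T$, at a logarithmic cost. Fractional orders and tensors are not treated. We also do not know whether well-conditioned CMAR models with ranks proportional to the dimensions, but with $r_1/d_1+r_2/d_2\le1$, admit a polynomial-time estimator with the guarantees of Theorem~\ref{cmarthm}.

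\begin{thebibliography}{99}\small
\bibitem[Am\'endola et al.(2021)]{AKRS21} Am\'endola, C., Kohn, K., Reichenbach, P. and Seigal, A. (2021). Invariant theory and scaling algorithms for maximum likelihood estimation. \emph{SIAM J. Appl. Algebra Geom.} 5.
\bibitem[Bennett et al.(2008)]{BCCT08} Bennett, J., Carbery, A., Christ, M. and Tao, T. (2008). The Brascamp--Lieb inequalities: finiteness, structure and extremals. \emph{Geom. Funct. Anal.} 17.
\bibitem[Bierens(1997)]{B97} Bierens, H. J. (1997). Nonparametric cointegration analysis. \emph{J. Econometrics} 77.
\bibitem[Buchholz(2001)]{Bu01} Buchholz, A. (2001). Operator Khintchine inequality in non-commutative probability. \emph{Math. Ann.} 319.
\bibitem[Chen et al.(2025)]{CGGT25} Chen, R., Giannerini, S., Goracci, G. and Trapani, L. (2025). Inference in matrix-valued time series with common stochastic trends and multifactor error structure. arXiv:2501.01925.
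\bibitem[Dutilleul(1999)]{D99} Dutilleul, P. (1999). The MLE algorithm for the matrix normal distribution. \emph{J. Stat. Comput. Simul.} 64.
\bibitem[Engle and Granger(1987)]{EG87} Engle, R. F. and Granger, C. W. J. (1987). Co-integration and error correction: representation, estimation, and testing. \emph{Econometrica} 55.
\bibitem[Fortin and Reutenauer(2004)]{FR04} Fortin, M. and Reutenauer, C. (2004). Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. \emph{S\'em. Lothar. Combin.} 52.
\bibitem[Franks et al.(2021)]{FORW21} Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.
\bibitem[Franks et al.(2022)]{FSG22} Franks, C., Soma, T. and Goemans, M. X. (2022). Shrunk subspaces via operator Sinkhorn iteration. arXiv:2207.08311.
\bibitem[Gurvits(2004)]{G04} Gurvits, L. (2004). Classical complexity and quantum entanglement. \emph{J. Comput. System Sci.} 69.
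\bibitem[Hamada and Hirai(2021)]{HH21} Hamada, M. and Hirai, H. (2021). Computing the nc-rank via discrete convex optimization on CAT(0) spaces. \emph{SIAM J. Appl. Algebra Geom.} 5.
\bibitem[Hecq et al.(2024)]{HRW25} Hecq, A., Ricardo, I. and Wilms, I. (2024). Detecting cointegrating relations in non-stationary matrix-valued time series. arXiv:2411.05601.
\bibitem[Helton et al.(2007)]{HRS07} Helton, J. W., Rashidi Far, R. and Speicher, R. (2007). Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. \emph{Int. Math. Res. Not.}
\bibitem[Hirai(2019)]{H19} Hirai, H. (2019). Computing the degree of determinants via discrete convex optimization on Euclidean buildings. \emph{SIAM J. Appl. Algebra Geom.} 3.
\bibitem[Hirai et al.(2023)]{HIOS23} Hirai, H., Iwamasa, Y., Oki, T. and Soma, T. (2023). Algebraic combinatorial optimization on the degree of determinants of noncommutative symbolic matrices. arXiv:2310.15502.
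\bibitem[Hirai and Sakabe(2024)]{HS24} Hirai, H. and Sakabe, K. (2024). Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems. \emph{Proc. FOCS}.
\bibitem[Johansen(1995)]{J95} Johansen, S. (1995). \emph{Likelihood-Based Inference in Cointegrated Vector Autoregressive Models}. Oxford University Press.
\bibitem[Li and Xiao(2024)]{LX24} Li, Z. and Xiao, H. (2024). Cointegrated matrix autoregression models. arXiv:2409.10860.
\bibitem[Lopetuso and Caporin(2026)]{LC26} Lopetuso, E. and Caporin, M. (2026). The cointegrated matrix autoregressive model. arXiv:2604.00723.
\bibitem[Manurangsi(2017)]{M17} Manurangsi, P. (2017). Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the small set expansion hypothesis. arXiv:1705.03581.
\bibitem[M\"uller and Watson(2013)]{MW13} M\"uller, U. K. and Watson, M. W. (2013). Low-frequency robust cointegration testing. \emph{J. Econometrics} 174.
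\bibitem[Rudelson and Vershynin(2013)]{RV13} Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18.
\bibitem[Stock and Watson(1993)]{SW93} Stock, J. H. and Watson, M. W. (1993). A simple estimator of cointegrating vectors in higher order integrated systems. \emph{Econometrica} 61.
\bibitem[Tropp(2012)]{T12} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\bibitem[Wiesel(2012)]{W12} Wiesel, A. (2012). Geodesic convexity and covariance estimation. \emph{IEEE Trans. Signal Process.} 60.
\bibitem[Zhang et al.(2019)]{ZRY19} Zhang, R., Robinson, P. and Yao, Q. (2019). Identifying cointegration by eigenanalysis. \emph{J. Amer. Statist. Assoc.} 114.
\end{thebibliography}

\appendix

\section{Additional Theorems}\label{app:add}

One may ask for all large stationary pairs of spaces, and not only the canonical one. A known hardness result shows that, for general processes, this is out of reach just below the line $r_1/d_1+r_2/d_2=1$. The processes used here are not in general CMAR processes.

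\begin{theorem}\label{hard}
Assume the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $0<\delta<1/4$. Consider $d\times d$ processes satisfying Assumptions~\ref{proc} and \ref{size}(a) with $p=1$ and $K=2$. No randomized algorithm, with time and sample size polynomial in $d$, distinguishes the following cases with error probability at most $1/3$: (i) $\ord$ vanishes on $\cU\times\cV$ for some subspaces of dimensions at least $(1/2-\delta)d$; (ii) it does so for no subspaces of dimensions at least $\delta d$.
\end{theorem}

\begin{proof}
By Lemma~9 of \citet{M17}, the hypothesis makes it NP-hard to distinguish bipartite graphs on $d+d$ vertices that contain a biclique with sides $(1/2-\delta)d$ from those that contain none with sides $\delta d$. Given a graph, simulate independent entries from $\pm1$ innovations, using white noise on the edges and random walks elsewhere. Then $\ord(u,v)=0$ exactly when $u_iv_j=0$ for every non-edge $(i,j)$. So $\ord$ vanishes on $\cU\times\cV$ exactly when the coordinate supports of $\cU$ and $\cV$ form a biclique. A subspace has dimension at most the size of its support, with equality for coordinate subspaces. The algorithm would therefore solve the graph problem.
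\end{proof}

\section{Proof of the Theorems}\label{app:proofs}

\subsection{Proof of Theorem~\ref{unique}}

(a) Replacing $\cU_i$ and $\cV_i$ by the whole spaces for $i\ge p$ preserves the cover property, and lowers the cost if it changes anything. Among covers of this form, the integer pair $(\sum_i\codim\cU_i,\sum_j\codim\cV_j)$ takes finitely many values. So a cover of least cost exists. Outside finitely many rational values of $a_1/a_2$, distinct pairs have distinct costs, and all covers of least cost have the same pair.

For such a ratio, let $(\cU,\cV)$ and $(\cU^*,\cV^*)$ both have least cost. By bilinearity, the chains $(\cU_i\cap\cU_i^*,\ \cV_j+\cV_j^*)$ and $(\cU_i+\cU_i^*,\ \cV_j\cap\cV_j^*)$ are covers. Their costs add up to twice the minimum, so both have least cost. Thus $\sum_i\codim(\cU_i\cap\cU_i^*)=\sum_i\codim\cU_i=\sum_i\codim\cU_i^*$, which forces $\cU=\cU^*$. Similarly $\cV=\cV^*$.

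(b) Let $u\in\cU_i$, $v\in\cV_j$ and $l=i+j\ge1$. Since $u-P_iu\in\cU_{i-1}$ and $v-Q_jv\in\cV_{j-1}$, the cover property gives
\begin{equation}\label{lead}
u'\mathcal C_l(e)v=(P_iu)'\mathcal C_l(e)(Q_jv)=u'\Gamma_l(e)v .
\end{equation}

Suppose that the cover is canonical. Take $\{0\}\ne\cW\subseteq\cV_0^\perp$, let $\cE=(\cG\cW)^\perp$, and define
\[
\cU_i^*=\cU_{i-1}+(\cE\cap\cU_i),\qquad\cV_j^*=\cV_j+(\cW\cap\cV_{j+1}),\qquad i,j\ge0 .
\]
The order is at most $i+j$ on $\cU_{i-1}\times\cV_{j+1}$ and on $\cU_i\times\cV_j$. By \eqref{lead} with $l=i+j+1$, it is also at most $i+j$ on $(\cE\cap\cU_i)\times(\cW\cap\cV_{j+1})$. So $(\cU^*,\cV^*)$ is a cover. Telescoping, and using $\cW\cap\cV_0=\{0\}$, we get
\[
\sum_i(\dim\cU_i-\dim\cU_i^*)=\codim\cE=\dim\cG\cW,\qquad\sum_j(\dim\cV_j^*-\dim\cV_j)=\dim\cW .
\]
The new cover differs from the old one, so its cost is strictly larger. This is the first line of \eqref{hall}, and the second is symmetric.

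Conversely, suppose \eqref{hall}, and let $(\cU^*,\cV^*)$ be any cover. Any two chains of subspaces admit a basis such that every member of either chain is spanned by basis vectors. Choose such bases of $\R^{d_1}$ and $\R^{d_2}$. Let $x,x^*$ be the two row orders of a vector of the first basis, and $y,y^*$ the two column orders of a vector of the second. For $h\ge1$, put
\[
\cE_h=\bigoplus_iP_i(\cU_i\cap\cU^*_{i+h-1}),\qquad\cW_h=\bigoplus_jQ_j(\cV_j\cap\cV^*_{j-h})\subseteq\cV_0^\perp .
\]
Counting basis vectors gives $\codim\cE_h=\#\{x^*-x\ge h\}$ and $\dim\cW_h=\#\{y-y^*\ge h\}$.

If $u\in\cU_i\cap\cU^*_{i+h-1}$ and $v\in\cV_j\cap\cV^*_{j-h}$ with $j\ge h$, then $\ord(u,v)\le i+j-1$. Hence $(P_iu)'\Gamma_l(e)(Q_jv)=0$, by \eqref{lead} if $l=i+j$ and by the definition of $\Gamma_l$ otherwise. So $\cG\cW_h\perp\cE_h$. By \eqref{hall}, $a_1\codim\cE_h\ge a_2\dim\cW_h$, with equality only if both sides vanish. Summing over $h$, and then exchanging rows and columns, gives
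\[
a_1\sum(x^*-x)_+\ge a_2\sum(y-y^*)_+,\qquad a_2\sum(y^*-y)_+\ge a_1\sum(x-x^*)_+ .
\]
The cost of the first cover is $a_1\sum x+a_2\sum y$. Adding the two inequalities shows that the second cover costs at least as much, with equality only if $x^*=x$ and $y^*=y$ on the bases. \qed

\subsection{Proof of Lemmas~\ref{filter} and \ref{alg}}

\begin{proof}[Proof of Lemma~\ref{filter}]
For $0\le l\le p$, define the polynomial
\[
h_l(z)=\kappa\,n^{-l-1/2}(1-z^n)^{p+2}/(1-z)^{l+1},
\]
of degree $(p+2)n-l-1$. With $L$ the lag operator and $t_k=k(p+2)n$, we have $Z_k=h_0(L)X_{t_k}$. Since $(1-z)^{p+1}$ divides $h_0$, the term $D_t$ is removed. Since $h_0(z)=n^lh_l(z)(1-z)^l$, we obtain \eqref{Z} with $\eta_{kl}=h_l(L)\eps_{t_k}$ and $N_k=h_0(L)Y_{t_k}$. The vector $\eta_k$ involves only the times $t_{k-1}<t\le t_k$.

The matrix $H_n$ is the Gram matrix of the coefficient vectors of $h_1,\dots,h_p$. These have distinct degrees, so $H_n$ is positive definite. With $\zeta_n(s)=n(1-e^{\mathrm is/n})$, Parseval's identity gives
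\[
(H_n)_{jl}=\frac{\kappa^2}{2\pi}\int_{-\pi n}^{\pi n}\frac{|1-e^{\mathrm is}|^{2p+4}}{\zeta_n(s)^{j+1}\,\overline{\zeta_n(s)}^{\,l+1}}\,ds .
\]
Here $\zeta_n(s)\to-\mathrm is$ and $|\zeta_n(s)|\ge2|s|/\pi$. By dominated convergence, $H_n$ tends to a positive multiple of the Gram matrix in $L^2(\R)$ of the linearly independent functions $(1-e^{\mathrm is})^{p+2}/(-\mathrm is)^{l+1}$.

The coefficient vector of $h_0$ has norm one and the periods are disjoint, so $(Y_t)\mapsto(N_k)$ is a contraction. The map $(\eps_t)\mapsto(Y_t)$ has squared norm at most $K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{alg}]
The first sum in \eqref{obj} has compact sublevel sets and the second is nonnegative. So a minimizer exists, and by the first-order conditions it is a fixed point of \eqref{flip}.

Let $(\Sigma_1,\Sigma_2)$ and $(\Sigma_1^*,\Sigma_2^*)$ be fixed points, and let $s$ be the least number with $\Sigma_1\preceq s\Sigma_1^*$. If $s>1$, the first equation gives $\Sigma_2\succeq\Sigma_2^*/s$. The second then gives $\Sigma_1\preceq s\Sigma_1^*-(s-1)I$, contradicting the choice of $s$. So $\Sigma_1\preceq\Sigma_1^*$, and by symmetry the fixed point is unique.

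A full sweep preserves the order $\preceq$ on $\Sigma_1$. Starting from $I$, the iterates $\Sigma_1$ therefore increase. They are bounded because $\Sigma_2\succeq I$, so they converge to the fixed point.
\end{proof}

\subsection{Proof of Theorem~\ref{equiv}}

We first prove a scaling lemma. Its compactness argument is of the kind used for Brascamp--Lieb inequalities by \citet{BCCT08}.

\begin{lemma}\label{scale}
Let $M$ be a square-integrable random $d\times k$ matrix, and let $b_1,b_2>0$. Put $\Phi(V)=\E MVM'$ and $\Phi^*(V)=\E M'VM$. Suppose that $b_1\dim\cE>b_2\dim\cW$ whenever $\cW\ne\{0\}$ and $\cE$ are nonrandom subspaces with $M\cW\subseteq\cE$ almost surely. Then
\[
f(V)=b_2\log|\Phi^*(V)|-b_1\log|V|+b_1\tr V
\]
has a minimizer $V$ among positive definite matrices. The matrices $R=V^{-1}$ and $S=\Phi^*(V)/b_2$ are positive definite, and
\begin{equation}\label{foc}
R=I+\Phi(S^{-1})/b_1 .
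\end{equation}
\end{lemma}

\begin{proof}
Put $w_0=k$ and $w_d=0$. For $0<i<d$, let $w_i$ be the largest integer $w\le k$ with $b_2w<b_1(d-i)$. Let $\Pi$ be an orthogonal projection of rank $i\ge1$. Almost surely, $M$ maps $\ker\Phi^*(\Pi)$ into $\ker\Pi$, so $\dim\ker\Phi^*(\Pi)\le w_i$. The set of projections is compact. Hence there is $\tau>0$ such that every such $\Phi^*(\Pi)$ has at least $k-w_i$ eigenvalues of size at least $\tau$.

Let $v_1\ge\dots\ge v_d>0$ be the eigenvalues of $V$. For each $i$ we have $V\succeq v_i\Pi$ for some $\Pi$ of rank $i$. Therefore $\log|\Phi^*(V)|\ge k\log\tau+\sum_{i=1}^d(w_{i-1}-w_i)\log v_i$. Summation by parts gives
\[
f(V)\ge b_2k\log\tau+b_1v_1-(b_1d-b_2k)\log v_1+\sum_{i<d}\{b_1(d-i)-b_2w_i\}\log\frac{v_i}{v_{i+1}} .
\]
The coefficients in braces are positive, and the hypothesis with $\cW=\R^k$ and $\cE=\R^d$ gives $b_1d>b_2k$. So $f$ has compact sublevel sets. The first-order condition at a minimizer is $b_2\Phi(\Phi^*(V)^{-1})=b_1(V^{-1}-I)$, which is \eqref{foc}.
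\end{proof}

Suppose that the cover is canonical and that $\cV_0\ne\R^{d_2}$. Only finitely many pairs of dimensions occur in \eqref{hall}, so its first line remains true with $\theta a_1$ in place of $a_1$, for some $\theta<1$. Let $\eta$ be centered with covariance $H\otimes I_q$, where $H$ is positive definite, and let $G=\sum_l\Gamma_l(\eta_l)$. Then $G\cW\subseteq\cE$ almost surely if and only if $\cG\cW\subseteq\cE$. Lemma~\ref{scale}, with $M=G\beta_{2\perp}$ and $(b_1,b_2)=(\theta a_1,a_2)$, gives $R\succeq I$ and a positive definite $S$ that satisfy \eqref{reg} with $1-\gamma=\theta$.

Apply this to $H=\lim H_n$. For any $\delta>0$ and all large $n$, we have $(1-\delta)H\preceq H_n\preceq(1+\delta)H$. The pair $(R,(1-\delta)S)$ then satisfies \eqref{reg} with $1-\gamma=\theta(1+\delta)/(1-\delta)$, which is less than one for small $\delta$. The finitely many remaining $n$ are handled by taking $H=H_n$. The same argument applies with rows and columns exchanged, so the cover is regular.

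Conversely, suppose \eqref{reg}, and put $W=R^{-1/2}G\beta_{2\perp}S^{-1/2}$. Given $\{0\}\ne\cW\subseteq\cV_0^\perp$, let $\Pi_2$ project onto $S^{1/2}\beta_{2\perp}'\cW$ and let $\Pi_1$ project onto $R^{-1/2}\cG\cW$. Then $W\Pi_2=\Pi_1W\Pi_2$, so
\[
a_2\dim\cW\le\E\|W\Pi_2\|_F^2\le\E\|\Pi_1W\|_F^2\le(1-\gamma)a_1\dim\cG\cW .
\]
This and its transposed version give \eqref{hall}. \qed

\subsection{Proof of Theorem~\ref{main}}

\begin{lemma}\label{conc}
Let $W_1,\dots,W_m$ be random matrices with at most $d_1$ rows and $d_2$ columns that are linear in the innovations. Let $\nu\ge1$ and $0<\delta\le1$, and let $\pi$ be the probability that $\|\sum_k(W_kW_k'-\E W_kW_k')\|>\delta ma_1$. In this lemma, constants depend only on $K,\nu,\delta$.
\begin{enumerate}
\item[(a)] If the map from the innovations to $(W_1,\dots,W_m)$ has squared norm at most $\nu$, and $m\ge C\rho$, then $\pi\le2e^{-cma_1}$.
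\item[(b)] If the $W_k$ are independent copies of a Gaussian matrix $W$ with $\|\E WW'\|\le\nu a_1$ and $\|\E W'W\|\le\nu a_2$, then $\pi\le2d_1e^{-cm/\rho}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a unit vector $u$, $\sum_k\|W_k'u\|^2$ is a quadratic form in the innovations. Its matrix $J$ has norm at most $\nu$ and rank at most $md_2\le ma_1$. The Hanson--Wright inequality \citep{RV13} bounds the probability of a deviation larger than $t$ from the mean by $2\exp\{-c\min(t^2/\|J\|_F^2,\ t/\|J\|)\}$. It extends to infinitely many innovations by truncation. For $t=\delta ma_1/2$ the bound is $2e^{-cma_1}$. The norm of a symmetric matrix is at most twice the maximum modulus of its quadratic form on a $1/4$-net of the sphere, and such a net needs at most $9^{d_1}$ points. The claim follows, since $ma_1\ge Ca_2\ge Cd_1$.

(b) Write $W=\sum_s\xi_sM_s$ with independent standard normal $\xi_s$. Put $\sigma_1^2=\nu a_1$ and $\sigma^2=\nu\max(a_1,a_2)$. We bound the moments as in \citet{Bu01}. By Wick's formula, $\E(WW')^j$ is a sum over $(2j-1)!!$ pairings of terms $\sum M_{s_1}M_{s_2}'\cdots M_{s_{2j}}'$, in which paired indices are equal. Read such a term from right to left. Each factor either opens an index, through $x\mapsto\sum_sM_sx\otimes e_s$ or $x\mapsto\sum_sM_s'x\otimes e_s$, or closes an index, through the adjoint of one of these maps. It acts as the identity on the other open indices. The term is thus a product of $2j$ operators of norm at most $\sigma$, of which the first and last have norm at most $\sigma_1$. Hence $\|\E(WW')^j\|\le j!\,2^j\sigma_1^2\sigma^{2j-2}$.

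Summing the exponential series gives, for $|\theta|\le1/(4\sigma^2)$,
\[
\log\E e^{\theta WW'}\preceq\E e^{\theta WW'}-I\preceq\theta\,\E WW'+8\theta^2\sigma_1^2\sigma^2I .
\]
For independent symmetric matrices $V_k$, one has $\E\tr\exp(\sum_kV_k)\le\tr\exp(\sum_k\log\E e^{V_k})$ \citep[Lemma~3.4]{T12}. Apply this to the matrices $\theta W_kW_k'$ together with the constant matrix $-m\theta\,\E WW'$. Markov's inequality, used for both signs of $\theta$, gives $\pi\le2d_1\exp(-|\theta|\delta ma_1+8m\theta^2\sigma_1^2\sigma^2)$. Take $|\theta|=\delta/(16\nu\sigma^2)$.
\end{proof}

We now prove the theorem in four steps.

\medskip\noindent\emph{Step 1: rescaling.} Put $\Lambda_1=\sum_in^iP_i$, $\Lambda_2=\sum_jn^jQ_j$ and $\tilde Z_k=\Lambda_1^{-1}Z_k\Lambda_2^{-1}$. Define
\[
\Psi_1(V)=\frac1{ma_1}\sum_k\tilde Z_kV\tilde Z_k',\qquad\Psi_2(V)=\frac1{ma_2}\sum_k\tilde Z_k'V\tilde Z_k .
\]
In terms of $\tilde\Sigma_i=\Lambda_i^{-1}\Sigma_i\Lambda_i^{-1}$, the updates \eqref{flip} are
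\begin{equation}\label{sflip}
\tilde\Sigma_2\leftarrow\Lambda_2^{-2}+\Psi_2(\tilde\Sigma_1^{-1}),\qquad\tilde\Sigma_1\leftarrow\Lambda_1^{-2}+\Psi_1(\tilde\Sigma_2^{-1}),
\end{equation}
and \eqref{sandwich} says that $\tilde\Sigma_i\asymp I$. The cover property gives $P_i\,\mathcal C_l(e)\,Q_j=0$ for $l>i+j$. So, with $G_k=\sum_l\Gamma_l(\eta_{kl})$,
\begin{equation}\label{split}
\tilde Z_k=G_k+\sum_l\sum_{i+j>l}n^{l-i-j}P_i\,\mathcal C_l(\eta_{kl})\,Q_j+\Lambda_1^{-1}N_k\Lambda_2^{-1}.
\end{equation}
All indices $i,j$ are at most $p$, by Theorem~\ref{unique}(a).

\medskip\noindent\emph{Step 2: concentration at fixed matrices.} For a tuple $M=(M_1,\dots,M_m)$, define
\[
\|M\|_*^2=\max\Big\{\frac1{ma_1}\Big\|\sum_kM_kM_k'\Big\|,\ \frac1{ma_2}\Big\|\sum_kM_k'M_k\Big\|\Big\}.
\]
This is a norm, and $\|(AM_kB)_k\|_*\le\|A\|\,\|B\|\,\|M\|_*$. Take $R,S$ from \eqref{reg}, and put $W_k=R^{-1/2}G_k\beta_{2\perp}S^{-1/2}$.

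By Lemma~\ref{filter} and Assumption~\ref{size}, each of the tuples $(N_k)$, $(\mathcal C_l(\eta_{kl}))$ and $(W_k)$ satisfies $\|\E M_kM_k'\|\le Ca_1$ and $\|\E M_k'M_k\|\le Ca_2$. Lemma~\ref{conc}(a) applies to $(N_k)$. To the other tuples, part (a) or (b) applies according to the case of Assumption~\ref{size}. The same is true for their transposes, with $a_1$ and $a_2$ exchanged. Take $\delta=\gamma/16$. Outside an event of the stated probability, $\|N\|_*\le C$, $\|(\mathcal C_l(\eta_{kl}))_k\|_*\le C$ for all $l$, and
\begin{equation}\label{Wb}
\frac1{ma_1}\sum_kW_kW_k'\preceq\Big(1-\frac{15\gamma}{16}\Big)I,\qquad\frac1{ma_2}\sum_kW_k'W_k\succeq\Big(1-\frac\gamma{16}\Big)I ,
\end{equation}
together with the version of \eqref{Wb} in which rows and columns are exchanged. The number of events is bounded in terms of $p$, and constant factors in the probability are absorbed because $m\ge C_0\rho$. The rest of the proof is deterministic.

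By \eqref{split}, there is a constant $\nu\ge1$ with
\begin{equation}\label{b0}
\Psi_1(I)\preceq\nu I,\qquad\Psi_2(I)\preceq\nu I .
\end{equation}
Since $\|\Lambda_2^{-1}\beta_{2\perp}\|\le1/n$, \eqref{split} also shows that the tuple $(R^{-1/2}\tilde Z_k\beta_{2\perp}S^{-1/2})_k$ is within $C/n$ of $(W_k)$ in the norm $\|\cdot\|_*$. The inequalities \eqref{Wb} bound the largest singular value of the $W_k$ placed side by side, and the smallest singular value of the $W_k$ stacked vertically. Singular values are $1$-Lipschitz in the spectral norm. Hence, for $n\ge C_0$,
\begin{equation}\label{b1}
\Psi_1(\beta_{2\perp}S^{-1}\beta_{2\perp}')\preceq(1-3\gamma/4)R,\qquad\beta_{2\perp}'\Psi_2(R^{-1})\beta_{2\perp}\succeq(1-\gamma/8)S .
\end{equation}
If $\cV_0=\R^{d_2}$, the terms involving $\beta_{2\perp}$ are absent, here and below.

\medskip\noindent\emph{Step 3: trapping the iterates.} Let $s\ge s_*:=16\nu/\gamma$, and suppose that $\tilde\Sigma_1\preceq sR$. For any $V\succeq0$, the inequality $\|x+y\|^2\ge(1-\gamma/8)\|x\|^2-(8/\gamma)\|y\|^2$ gives
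\[
V\succeq(1-\gamma/8)(I-Q_0)V(I-Q_0)-(8/\gamma)Q_0VQ_0 .
\]
Apply this to $V=\Psi_2(R^{-1})\preceq\nu I$. Using $\Lambda_2^{-2}\succeq Q_0$ and \eqref{b1}, the next column update satisfies
\begin{equation}\label{low}
\tilde\Sigma_2\succeq Q_0+\frac1s\Psi_2(R^{-1})\succeq\frac12Q_0+\frac{1-\gamma/4}{s}\,\beta_{2\perp}S\beta_{2\perp}' .
\end{equation}
The right side is block diagonal. Invert it, and use \eqref{b0}, \eqref{b1} and $I\preceq R$. The next row update satisfies
\begin{equation}\label{up}
\tilde\Sigma_1^{\rm new}\preceq(1+2\nu)I+s\,\frac{1-3\gamma/4}{1-\gamma/4}\,R\preceq\{3\nu+(1-\gamma/2)s\}R\preceq(1-\gamma/4)\,sR .
\end{equation}

Every iterate has $\Sigma_i\succeq I$, so $\tilde\Sigma_i^{-1}\preceq n^{2p}I$. By \eqref{sflip} and \eqref{b0}, every iterate therefore has $\tilde\Sigma_i\preceq2\nu n^{2p}I$. By \eqref{up}, after $C\log n$ sweeps all further iterates satisfy $\tilde\Sigma_1\preceq s_*R\preceq s_*KI$. Then \eqref{low}, with $s=s_*$, gives $\tilde\Sigma_2\succeq cI$. The same argument with rows and columns exchanged gives $\tilde\Sigma_2\preceq CI$ and $\tilde\Sigma_1\succeq cI$. This proves \eqref{sandwich} for the iterates, and by Lemma~\ref{alg} for the minimizer.

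\medskip\noindent\emph{Step 4: eigenvalues and eigenvectors.} By \eqref{sandwich} and the Courant--Fischer theorem, the ordered eigenvalues of $\hat\Sigma_1$ are within a factor $C$ of those of $\sum_in^{2i}P_i$. For $n>C$, rounding thus gives $\rank\hat P_i=\rank P_i$, and the eigenvalues of order $i$ lie in $[n^{2i}/C,\ Cn^{2i}]$. Using \eqref{sandwich} again,
\[
n^{2j}\hat P_iP_j\hat P_i\preceq C\hat P_i\hat\Sigma_1\hat P_i\preceq C^2n^{2i}I,\qquad
n^{2i}P_j\hat P_iP_j\preceq CP_j\hat\Sigma_1P_j\preceq C^2n^{2j}I .
\]
Together these give $\|\hat P_iP_j\|\le Cn^{-|i-j|}$. Since the dimensions agree, $\|\Pj_{\hat\cU_i}-\Pj_{\cU_i}\|=\|(I-\Pj_{\cU_i})\Pj_{\hat\cU_i}\|\le C/n$. The columns are treated in the same way. \qed

\subsection{Proof of Theorems~\ref{blockthm} and \ref{cmarthm}}

In both cases it suffices to show that the stated cover is regular, with parameters that depend only on $p,K,\gamma$. The cover is then canonical by Theorem~\ref{equiv}. The conclusions follow from Theorem~\ref{main} for large $C_0$, because $m\min(a_1,a_2)\ge C_0\max(d_1,d_2)$ and $n\ge cT/\rho$. By symmetry we verify only \eqref{reg}, and we may suppose that $\cV_0\ne\R^{d_2}$. We use the notation of Lemma~\ref{scale}, with $M=G\beta_{2\perp}$.

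\begin{proof}[Proof of Theorem~\ref{blockthm}]
By Assumption~\ref{block}(a), the assignment $(x,y)$ defines a cover. Write $g\sim h$ if $x_g+y_h=o_{gh}\ge1$. The matrix $G$ is supported on the blocks with $g\sim h$. Since $H_n\asymp I$, Assumptions~\ref{size}(a) and \ref{block}(b) show that its covariance on these blocks is comparable to the identity. In particular, $\E(u'Gv)^2\asymp\sum_{g\sim h}\|\Pi_{1g}u\|^2\|\Pi_{2h}v\|^2$. So, for positive semidefinite $V$ of the appropriate size,
\begin{equation}\label{comp}
\E GVG'\asymp\sum_{g\sim h}\tr(\Pi_{2h}V)\,\Pi_{1g},\qquad\E G'VG\asymp\sum_{g\sim h}\tr(\Pi_{1g}V)\,\Pi_{2h}.
\end{equation}

From now on, $h$ ranges over the column blocks with $y_h\ge1$. For a set $J$ of such blocks, let $N(J)=\{g:g\sim h\text{ for some }h\in J\}$. Lowering $y$ by one on $J$ and raising $x$ by one on $N(J)$ preserves the constraints. By Assumption~\ref{block}(c),
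\begin{equation}\label{bh}
a_2\sum_{h\in J}d_{2h}\le(1-\gamma)a_1\sum_{g\in N(J)}d_{1g}.
\end{equation}
Given $\{0\}\ne\cW\subseteq\cV_0^\perp$, take $J=\{h:\Pi_{2h}\cW\ne\{0\}\}$. Then $\dim\cW\le\sum_Jd_{2h}$, and $\dim\cG\cW=\sum_{N(J)}d_{1g}$ by \eqref{comp}. Thus Lemma~\ref{scale} applies with $b_1=(1-\gamma/2)a_1$ and $b_2=a_2$. It gives \eqref{reg} with $\gamma/2$ in place of $\gamma$, and it remains to bound $R$ and $S$.

By \eqref{foc} and \eqref{comp}, $R\asymp\sum_ge^{t_g}\Pi_{1g}$ for some numbers $t_g\ge0$. Put $u_h=\min_{g\sim h}t_g$, which is well defined by \eqref{bh}. Since $d_{1g}\ge d_1/K$, \eqref{comp} gives $\Phi^*(R^{-1})\asymp d_1\sum_he^{-u_h}\Pi_{2h}$ and $\Phi^*(I)\asymp d_1I$, as operators on $\cV_0^\perp$. The inequality $f(R^{-1})\le f(I)$ therefore implies
\[
b_1\sum_gd_{1g}t_g-a_2\sum_hd_{2h}u_h\le Cd_1d_2 .
\]
For $t\ge0$, the set $J=\{h:u_h>t\}$ has $N(J)\subseteq\{g:t_g>t\}$. Integrating \eqref{bh} over $t$ gives $a_2\sum_hd_{2h}u_h\le(1-\gamma)a_1\sum_gd_{1g}t_g$. Hence $(\gamma/2)a_1\sum_gd_{1g}t_g\le Cd_1d_2$, and so every $t_g\le C$. It follows that $R\preceq CI$ and $S=\Phi^*(R^{-1})/a_2\succeq cI$.
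\end{proof}

\begin{proof}[Proof of Theorem~\ref{cmarthm}]
Assumption~\ref{size}(a) holds because $\|\Omega\|\le K$. Take $\cU_0=\col\beta_1$ and $\cV_0=\col\beta_2$, and let $\cU_1,\cV_1$ be the whole spaces. Whenever $r_2<d_2$,
\begin{equation}\label{margin}
r_1\ge\gamma d_1,\qquad a_2(d_2-r_2)\le(1-\gamma/3)a_1r_1 ,
\end{equation}
and the same holds with the indices exchanged. Under the rank condition, this follows from $1-r_2/d_2\le(1-\gamma)r_1/d_1$ and its symmetric version. Without cointegration only the exchanged statement is needed, and it follows from $(1+\gamma/2)^{-1}\le1-\gamma/3$.

Here $M=P_0\,\mathcal C_1(\eta_{11})\beta_{2\perp}$. The eigenvalue bounds on $\Omega$ give $\Phi(V)\asymp(\tr V)P_0$ and $\Phi^*(V)\asymp\tr(P_0V)I$ for $V\succeq0$. In particular, $\cG\cW=\cU_0$ for every nonzero $\cW\subseteq\cV_0^\perp$. By \eqref{margin}, Lemma~\ref{scale} applies with $b_1=(1-\gamma/6)a_1$ and $b_2=a_2$, and gives \eqref{reg} with $\gamma/6$ in place of $\gamma$.

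By \eqref{foc}, $R$ is the identity on $\cU_0^\perp$, and its restriction to $\cU_0$ has condition number at most $C$. Multiplying \eqref{foc} by $R^{-1}$ and taking traces gives
\[
r_1-\tr(P_0R^{-1})=\frac{\tr\{S^{-1}\Phi^*(R^{-1})\}}{b_1}=\frac{a_2(d_2-r_2)}{b_1}\le(1-\gamma/6)r_1 .
\]
So $\tr(P_0R^{-1})\ge\gamma r_1/6$. Some eigenvalue of $R$ on $\cU_0$ is therefore at most $6/\gamma$, whence $R\preceq CI$. Also $S=\Phi^*(R^{-1})/a_2\succeq c(r_1/d_1)I\succeq cI$. This proves regularity.

For the last assertion, consider the cover with all row orders $1$ and all column orders $0$, and the cover with these roles exchanged. Their costs are $a_1d_1$ and $a_2d_2$. Any cover with $(\cU_0,\cV_0)=(\col\beta_1,\col\beta_2)$ differs from both, and costs at least
\[
(2-r_1/d_1-r_2/d_2)\min(a_1d_1,a_2d_2)\ge\min(a_1d_1,a_2d_2).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}

Put $k=d_1-r_1$. Let $Q$ project onto the first $r_2$ coordinates. Let $P=P_*+bb'$, where $P_*$ projects onto the first $r_1-1$ coordinates and $b$ is a unit vector in the remaining $k+1$. The law of the data depends on $b$ only through a $(k+1)\times r_2$ block. This block is independent of the other entries, and its columns are independent.

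Let $J$ be the $T\times T$ lower triangular matrix of ones, and let $\lambda_1\ge\dots\ge\lambda_T$ be the eigenvalues of $J^g(J^g)'$. After an orthogonal transformation in time that does not depend on $b$, each column of the block consists of independent vectors with laws
\[
N\big(0,\ \lambda_j(I-bb')+bb'\big),\qquad j=1,\dots,T .
\]
The singular values of $J$ are $s_j=[2\sin\{(2j-1)\pi/(4T+2)\}]^{-1}\in[1/2,\ 2T/j]$. By Weyl's inequality for products, the $j$th singular value of $J^g$ is at most $s_{\lceil j/g\rceil}^g$. Hence $4^{-g}\le\lambda_j\le(2gT/j)^{2g}$.

Fix a unit vector $b_0\in\R^{k+1}$ and $0<\delta\le1/2$. By the Varshamov--Gilbert bound, there are $N\ge\max(2,e^{k/8})$ unit vectors $w\perp b_0$ at mutual distances at least $1$. Put $b=\sqrt{1-\delta^2}\,b_0+\delta w$. The inner product of two distinct such vectors lies in $[1/2,\ 1-\delta^2/2]$. The corresponding projections $P$ are therefore at distance at least $\sqrt3\,\delta/2$, and an estimator with error below $\delta/3$ identifies $w$.

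We compare all these laws with one reference law, in which the $j$th vector has covariance $\lambda_j(I-b_0b_0')+(1+\lambda_j\delta^2)b_0b_0'$. For one vector, twice the Kullback--Leibler divergence from the reference law is
\[
\log(1+\lambda_j\delta^2)-\delta^2+\frac{\delta^2}{\lambda_j}-\frac{\delta^2}{1+\lambda_j\delta^2}\ \le\ \log(1+\lambda_j\delta^2)+4^g\delta^2 .
\]
The total divergence is thus at most
\[
\frac{r_2}2\left\{2gT\delta^{1/g}\int_0^\infty\log(1+x^{-2g})\,dx+4^g\delta^2T\right\}\le\kappa_g\,r_2T\delta^{1/g},
\]
where $\kappa_g$ depends only on $g$. This also bounds the mutual information between a uniformly chosen $w$ and the data.

Take $\delta=\min[1/2,\ \{k/(80\kappa_gr_2T)\}^g]$. The mutual information is then at most $k/80\le0.1\log N$. By Fano's inequality, the error probability $\pi$ of any rule for identifying $w$ satisfies $\mathsf h(\pi)+\pi\log(N-1)\ge0.9\log N$, where $\mathsf h$ is the binary entropy in nats. Since $\mathsf h(1/4)<0.57$, this fails for all $\pi\le1/4$ and $N\ge2$. Hence, for some $w$, $\|\hat P-P\|\ge\delta/3$ with probability at least $1/4$. \qed

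\end{document}
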